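# Stable Recovery and Separation of Structured Signals Beyond the Conic Singular Value Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A structured signal and a structured corruption are observed through two Gaussian dictionaries, together with an arbitrary noise vector of norm at most $\delta$. If the number of measurements exceeds the recovery threshold by a relative margin of order $\epsilon$, the known guarantees bound the error of the standard convex programs by $2\delta/\epsilon$. We lower the order of this bound under a curvature condition on just one of the two norms. In proportional dimensions, the error is $O(\delta\epsilon^{-2/3})$ for sparse structure and $O(\delta\epsilon^{-1/2})$ for block-sparse or low-rank structure. These estimates hold at every noise level, with or without prior information, and for noise that depends on the dictionaries. We also prove that the exponent $2/3$ is optimal. The proofs control the diameter of the set of approximate dual certificates.

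**INDEX TERMS** Adversarial noise, convex optimization, corrupted sensing, dual certificate, Gaussian distance, signal separation.

## I. INTRODUCTION

This paper concerns the measurements

$$y=\Phi x^*+\Psi v^*+e,\qquad \|e\|\le\delta. \tag{1}$$

The dictionaries $\Phi\in\mathbb R^{n\times p}$ and $\Psi\in\mathbb R^{n\times q}$ are known, while the structured vectors $x^*$ and $v^*$ are to be estimated. Depending on the application, $\Psi v^*$ is a corruption or a second signal. Only the size of $e$ is restricted.

For a single signal, Chandrasekaran *et al.* [2] bounded the error by $2\delta$ divided by the smallest singular value of the sensing matrix on a tangent cone. Gordon's inequality [3] shows that this conic singular value is at least about $\epsilon=1-\tau/\sqrt n$, where $\tau$ is the Gaussian complexity of the cone. The threshold $n\approx\tau^2$ is sharp [4], and the estimate extends to many non-Gaussian matrices [5].

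Foygel and Mackey [6] carried this approach over to corrupted sensing, where $\Psi$ is the identity. Sub-Gaussian measurements were treated in [7] and sharp thresholds in [8]. For model (1) with Gaussian dictionaries, Li and Chen [1, Theorems 1 and 2] obtained the error bound $2\delta/\epsilon$. To our knowledge, no bound of smaller order in $\epsilon$ is available for arbitrary noise, even for $l_1$ minimization. In contrast, Gaussian noise that is independent of the matrix is amplified by the tuned LASSO only by a factor of order $\epsilon^{-1/2}$ [9]–[11].

We replace $2\delta/\epsilon$ by $C\delta\epsilon^{1/\gamma-1}$, where $\gamma$ describes how the dual ball of one of the norms bends. For the $l_1$ norm $\gamma=3$, and we prove a matching lower bound. Its worst-case noise amplification is therefore of order $\epsilon^{-2/3}$, strictly between the two rates above.

Section II introduces the programs and the geometric measures. Section III states the recovery guarantees, and Section IV states the lower bound. Section V contains the proofs, and Section VI concludes.

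## II. PRELIMINARIES

### A. NOTATIONS

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathbb B^m$ is the Euclidean unit ball. The mean length of a standard Gaussian vector in $\mathbb R^n$ is $\mu_n\in[\sqrt{n-1},\sqrt n]$. We write $\Pi_K$ for the projection onto a closed convex set $K$, $\varphi^*$ for the convex conjugate of $\varphi$, and

$$\operatorname{prox}_\varphi(g)=\arg\min_h\{\varphi(h)+\|h-g\|^2/2\}.$$

For an orthogonal projection $P$, let $P^\perp=I-P$. The positive constants $c,C$ may change from line to line.

### B. PROBLEM FORMULATION

The entries of $A=[\Phi\ \Psi]$ are independent $N(0,1/n)$ variables. Put $d=p+q$, $z=(x,v)$ and $z^*=(x^*,v^*)$. Given norms $\|\cdot\|_{\rm sig}$ and $\|\cdot\|_{\rm cor}$, the programs of [1] are

$$\min\{\|x\|_{\rm sig}+\lambda\|v\|_{\rm cor}:\ \|y-Az\|\le\delta\}, \tag{2}$$

$$\min\{\|v\|_{\rm cor}:\ \|x\|_{\rm sig}\le\|x^*\|_{\rm sig},\ \|y-Az\|\le\delta\}, \tag{3}$$

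$$\min\{\|x\|_{\rm sig}:\ \|v\|_{\rm cor}\le\|v^*\|_{\rm cor},\ \|y-Az\|\le\delta\}. \tag{4}$$

Let $T_{\rm sig}$ and $T_{\rm cor}$ be the closed cones of descent directions of the norms at $x^*$ and $v^*$. In the following definitions, $g,g'$ are independent standard Gaussian vectors in $\mathbb R^m$.

**Definition 1** [6]: The Gaussian squared distance of $K\subset\mathbb R^m$ is $\eta^2(K)=\mathbb E\operatorname{dist}^2(g,K)$. For a closed convex cone $T$ with polar $T^\circ$, the Gaussian squared complexity is $\omega^2(T\cap\mathbb B^m)=\eta^2(T^\circ)$.

We need one further measure.

**Definition 2**: Let $g_\pm=g\cos\beta\pm g'\sin\beta$. The *Gaussian bending* of a closed convex set $K$ is

$$\zeta(K,\beta)=\mathbb E\big\langle \Pi_Kg_+-\Pi_Kg_-,\ (g_+-\Pi_Kg_+)-(g_--\Pi_Kg_-)\big\rangle .$$

The integrand lies between $0$ and $\|g_+-g_-\|^2/4$. It vanishes when $K$ is an affine subspace.

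**Definition 3**: Let $t>0$, $0<\kappa\le1/2$ and $2\le\gamma\le3$. A norm with dual unit ball $B_*$ is *$(t,\kappa,\gamma)$-curved at $w$* if, for every $a\ge0$:

1. $\zeta(tB_*-aw,\beta)\ge\kappa n\beta^\gamma$ for $0<\beta\le1/2$;
2. the function $s\mapsto\eta^2(stB_*-aw)-\kappa ns^2$ is convex on $[1-\kappa,1+\kappa]$.

Taking $\beta=1/2$ shows that such a norm acts on at least $\kappa n/2$ coordinates. Section III-E verifies both conditions for the usual norms.

## III. MAIN RESULTS

In Theorems 1 and 2 we assume $p+q\le Ln$. The constant $C$ depends only on $L$ and $\kappa$, and the noise level $\delta\ge0$ is arbitrary.

### A. RECOVERY GUARANTEE WITH PRIOR INFORMATION

**Theorem 1**: Let $\|\cdot\|_{\rm sig}$ be any norm, and let $\|\cdot\|_{\rm cor}$ be $(t,\kappa,\gamma)$-curved at $v^*$. Suppose that $\epsilon>0$ and

$$\mu_n-\sqrt n\,\epsilon\ \ge\ \tau:=\sqrt{\omega^2(T_{\rm sig}\cap\mathbb B^p)+\eta^2(t\,\partial\|v^*\|_{\rm cor})}.$$

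Then, with probability at least

$$1-e^{-(\mu_n-\tau-\sqrt n\epsilon)^2/2}-e^{-\sqrt n}, \tag{5}$$

for every $e$ with $\|e\|\le\delta$, every solution of (3) satisfies

$$\sqrt{\|\hat x-x^*\|^2+\|\hat v-v^*\|^2}\ \le\ \min\Big\{2,\ C\big(\epsilon+n^{-1/5}\big)^{1/\gamma}\Big\}\,\frac{\delta}{\epsilon}. \tag{6}$$

The same holds for (4) with the roles of signal and corruption exchanged.

**Remark 1**: Some condition on the norms is needed. Take $\|\cdot\|_{\rm sig}=\|\cdot\|_\infty$, $x^*=(1,0,\dots,0)$, $q=1$ and $v^*=0$, with $\sqrt{p/n}\to1-\epsilon$. Then $T_{\rm sig}$ is a half-space, and the smallest singular value of $\Phi$ tends to $\epsilon$. Choose a corresponding singular vector $h\in T_{\rm sig}$ with $\|\Phi h\|=\delta$. For small $\delta$ and $e=\Phi h$, the pair $(x^*+h,0)$ solves (3), and its error is asymptotic to $\delta/\epsilon$.

### B. RECOVERY GUARANTEE WITHOUT PRIOR INFORMATION

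**Theorem 2**: Let $\lambda=t_{\rm cor}/t_{\rm sig}$ with $t_{\rm sig},t_{\rm cor}>0$. Assume that $\|\cdot\|_{\rm sig}$ is $(t_{\rm sig},\kappa,\gamma)$-curved at $x^*$, or that $\|\cdot\|_{\rm cor}$ is $(t_{\rm cor},\kappa,\gamma)$-curved at $v^*$. Suppose that $\epsilon>0$ and

$$\mu_n-\sqrt n\,\epsilon\ \ge\ \tau:=\sqrt{\eta^2(t_{\rm sig}\,\partial\|x^*\|_{\rm sig})+\eta^2(t_{\rm cor}\,\partial\|v^*\|_{\rm cor})}.$$

Then, with probability at least (5), for every $e$ with $\|e\|\le\delta$, every solution of (2) satisfies (6).

**Remark 2**: For $\epsilon\ge n^{-1/5}$, the right side of (6) is at most $C\delta\epsilon^{1/\gamma-1}$. For smaller $\epsilon$ it still improves on $2\delta/\epsilon$ by a power of $n$.

### C. COMPARISON WITH RELATED LITERATURE

Theorems 1 and 2 of [1] give the first term of the minimum in (6), with probability of the form (5) without $e^{-\sqrt n}$. Our contribution is the second term. To guarantee an error of at most $\Lambda\delta$, for a large constant $\Lambda$, the earlier bound needs a surplus $n-\tau^2$ of order $n/\Lambda$. Ours needs order $n/\Lambda^{3/2}$ when $\gamma=3$ and order $n/\Lambda^2$ when $\gamma=2$.

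The thresholds themselves are not new. The threshold in Theorem 2 is smaller than that of [1], but it already follows from [2]. Theorem 1 uses $\eta$ in place of $\omega$ for the minimized norm. At the best $t$, this adds at most $6$ to $\tau$ for the $l_1$, $l_1/l_2$ and trace norms at nonzero points [6, Proposition 1].

The conic singular value argument [1], [2], [6], [12], [13] uses only that a solution is feasible and has objective value no larger than that of $z^*$. We also use that it minimizes the objective among all vectors with the same image under $A$. The precise formulas of [9]–[11] require noise independent of $A$, and Section IV shows that their order $\epsilon^{-1/2}$ does not extend to arbitrary noise in (2)–(4).

### D. PROOF OUTLINE

Let $f$ be the objective and let $h=\hat z-z^*$. Suppose for simplicity that $\hat z$ has a dual certificate $r$ with $A^Tr\in\partial f(z^*)$. Gordon's inequality provides $r'$ with $A^Tr'+\epsilon h/\|h\|\in\partial f(z^*)$. Monotonicity of the subdifferential then gives

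$$\epsilon\|h\|\le\langle r-r',Ah\rangle\le2\delta\|r-r'\|.$$

It therefore suffices to show that the approximate certificates form a set of diameter $O(\epsilon^{1/\gamma})$.

Condition 2 of Definition 3 controls their lengths, and condition 1 controls the angles between them. The angle estimate needs a comparison inequality for two vectors at once. We obtain one by computing the first vector with few matrix–vector products and conditioning on those products.

This conditioning method is due to Bolthausen [14] and Bayati and Montanari [15]; see also [16]. Following it by a Gaussian comparison is Celentano's idea [17]. Certificates are a classical tool for stability [18]. The exponent for $l_1$ was suggested by the balance of weak contacts and small gaps in the theory of jamming [19].

### E. SOME EXAMPLES

**Proposition 1**: For each $L\ge2$ there is $\kappa>0$ such that the following hold for $n\ge n_0(L)$.

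- (a) The $l_1$ norm is $(t,\kappa,3)$-curved at every vector with at least $n/L$ zero entries, for $1/L\le t\le L$.
- (b) The $l_1/l_2$ norm with block sizes between $2$ and $L$ is $(t,\kappa,2)$-curved at every vector with at least $n/L$ zero blocks, for $1/L\le t\le L$.
- (c) The trace norm on $m\times m$ matrices with $m^2\ge n/L$ is $(t,\kappa,2)$-curved at every matrix of rank $r$, for $\sqrt m/L\le t\le(2-1/L)\sqrt{m-r}$.

**Corollary 1**: If $\epsilon\ge n^{-1/5}$, the error in Theorems 1 and 2 is at most $C\delta\epsilon^{-2/3}$ in case (a), and at most $C\delta\epsilon^{-1/2}$ in cases (b) and (c). Here $C$ depends only on $L$.

**Proof**: Insert Proposition 1 into (6). For bounded $n$, use the bound $2\delta/\epsilon$, whose proof in (11) needs no curvature. □

**Corollary 2**: Let $p+q\le Ln$ and $x^*\in\{\pm1\}^p$, and let $v^*$ and $t$ be as in (a). Use $\|\cdot\|_\infty$ and $\|\cdot\|_1$ in (3). Suppose that

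$$\epsilon\ge\max\{n^{-1/5},C\delta^{3/2}\},\qquad \mu_n-\sqrt n\epsilon\ge\tau:=\sqrt{p/2+\eta^2(t\,\partial\|v^*\|_1)}.$$

Then $\operatorname{sign}(\hat x)=x^*$ with probability at least (5).

**Proof**: The cone $T_{\rm sig}$ is an orthant, so $\omega^2(T_{\rm sig}\cap\mathbb B^p)=p/2$. Corollary 1 gives $\|\hat x-x^*\|<1$. □

The corresponding margin in [1, Corollary 1] is $2\delta$.

## IV. SHARPNESS OF THE EXPONENT

Fix $\varrho\in(0,1)$. For a standard normal variable $G$, put

$$S=\min_{t\ge0}\big\{\varrho(1+t^2)+(1-\varrho)\mathbb E(|G|-t)_+^2\big\}. \tag{7}$$

Let both norms be the $l_1$ norm, with $\lambda=1$ and $p=q$. Let $x^*$ and $v^*$ each have $\lfloor\varrho p\rfloor$ entries equal to one and all other entries zero.

**Theorem 3**: There are $c,\epsilon_0>0$, depending only on $\varrho$, with the following property. Fix $0<\epsilon\le\epsilon_0$, and let $p,n\to\infty$ with $2pS/n\to(1-\epsilon)^2$. There is a deterministic $\delta=\delta_n>0$ such that, with probability tending to one, each of (2), (3) and (4) admits a noise vector with $\|e\|\le\delta$ and a solution with

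$$\|\hat z-z^*\|\ge c\,\delta\,\epsilon^{-2/3}.$$

In this setting, apply Corollary 1 with margin $\epsilon/2$ and the minimizer $t$ of (7). It gives the upper bound $C\delta\epsilon^{-2/3}$ with probability tending to one, where $C$ depends only on $\varrho$. The two bounds agree up to a constant factor.

## V. SUPPORTING LEMMATA AND PROOFS OF MAIN RESULTS

In this section, $g,g'\sim N(0,I_d/n)$ and $\xi\sim N(0,I_n/n)$ are independent. We freely use Gaussian concentration for Lipschitz functions. We also use that an $m\times k$ standard Gaussian matrix, $m\ge k$, has all its singular values in $[\sqrt m-\sqrt k-s,\sqrt m+\sqrt k+s]$ with probability at least $1-2e^{-s^2/2}$.

### A. COMPARISON INEQUALITIES

**Lemma 1** (Gordon [3]; see also [20]):

(a) Let $P,Q$ be orthogonal projections, and let $\psi$ be continuous on a product of compact sets $X\times Y\subset\mathbb R^n\times\mathbb R^d$. For every real $s$,

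$$\mathbb P\Big\{\min_{r\in X}\max_{h\in Y}\big[\langle Qr,APh\rangle+\psi(r,h)\big]\le s\Big\}\le2\,\mathbb P\Big\{\min_{r\in X}\max_{h\in Y}\big[\|Qr\|\langle g,Ph\rangle+\|Ph\|\langle\xi,Qr\rangle+\psi(r,h)\big]\le s\Big\}.$$

(b) Let $\psi$ be lower semicontinuous with values in $(-\infty,\infty]$, and let $s\ge0$. With probability at least $1-e^{-ns^2/2}$,

$$\min_{\|h\|=1}\big[\|Ah\|+\psi(h)\big]\ge\frac{\mu_n}{\sqrt n}-\mathbb E\max_{\|h\|=1}\big[\langle g,h\rangle-\psi(h)\big]-s .$$

A *$k$-step procedure* evaluates $A^Tq_1,Ap_1,\dots,A^Tq_k,Ap_k$, where each query vector is a Borel function of the preceding products. Let $\mathcal F$ be the $\sigma$-field generated by the products. Let $Q_j,P_j$ project onto the spans of the first $j$ left and right queries, and put $Q=Q_k$, $P=P_k$. Then

$$A=A_0+Q^\perp AP^\perp, \tag{8}$$

where $A_0$ is $\mathcal F$-measurable and has rank at most $2k$. Given $\mathcal F$, the last term is distributed as $Q^\perp A'P^\perp$ for an independent copy $A'$ of $A$. The same statement holds after each intermediate product [14], [15].

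**Lemma 2**: Let $n\ge n_0(L)$, $n^{-1/5}\le\theta\le1$ and $k\le\sqrt n<d\le Ln$. Each conclusion below fails with probability at most $e^{-c\theta^2n}$.

(a) If $E\subset\mathbb R^d$ is closed and convex and $\mathbb E\operatorname{dist}^2(g,E)>(1+\theta)^2$, then no unit vector $r$ has $A^Tr\in E$.

(b) For a $k$-step procedure, let $o$ be an $\mathcal F$-measurable unit vector in the range of $Q$. Fix $\beta$ and a closed convex set $\mathcal E\subset\mathbb R^d\times\mathbb R^d$, and put

$$Z(g,g')=\inf_{(w,w')\in\mathcal E}\max\{\|g-w\|,\|g'-w'\|\}.$$

If $\mathbb EZ^2>(1+\theta)^2$, then no orthonormal pair $r',r''$ satisfies both $r'\cos2\beta+r''\sin2\beta=o$ and $(A^Tr',A^Tr'')\in\mathcal E$.

**Proof**: Intersecting the sets with increasing balls, we may assume that they are compact. For a compact convex set $K$ with support function $s_K$,

$$\operatorname{dist}(w,K)=\max_{\|h\|\le1}[\langle w,h\rangle-s_K(h)].$$

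Lemma 1(a) therefore bounds the failure probability in (a) by $2\mathbb P\{\operatorname{dist}(g,E)\le\|\xi\|\}$. Concentration finishes that case.

For (b), make each family of queries orthonormal by Gram–Schmidt, replacing any redundant query by a new direction. Let $U$ be an independent $k\times k$ matrix with $N(0,1/n)$ entries, and define

$$g_j=P_{j-1}^\perp A^Tq_j+\sum_{l<j}U_{jl}p_l,\qquad \xi_j=Q_j^\perp Ap_j+\sum_{i\le j}U_{ij}q_i .$$

By successive conditioning, these are independent copies of $g$ and $\xi$. Comparing matrix entries in bases that extend the queries gives

$$A_0=\sum_{j=1}^kq_jg_j^T+\sum_{j=1}^k\xi_jp_j^T-\sum_{i,j\le k}U_{ij}q_ip_j^T. \tag{9}$$

The pairs in question are $r'=o\cos2\beta-r\sin2\beta$ and $r''=o\sin2\beta+r\cos2\beta$, with $r$ a unit vector orthogonal to $o$. Since $A^To$ is $\mathcal F$-measurable, membership in $\mathcal E$ reads $A^Tr\in K$ for an $\mathcal F$-measurable compact convex set $K$. We may assume that $K$ is nonempty.

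Apply Lemma 1(a) conditionally to (8), with new Gaussian vectors $g_0,\xi_0$. The failure probability is at most twice the probability that some such $r$ satisfies

$$\big\langle h,\ A_0^Tr+\|Q^\perp r\|P^\perp g_0\big\rangle\le s_K(h)+|\langle\xi_0,Q^\perp r\rangle|\,\|P^\perp h\|\quad\text{for all }h .$$

On this event, choose a unit vector $q_0$ in the range of $Q^\perp$ with $Q^\perp r=\|Q^\perp r\|q_0$. By separation, there is $p_0\in P^\perp\mathbb B^d$ such that

$$\tilde A=A_0+q_0(P^\perp g_0)^T+(Q^\perp\xi_0)p_0^T$$

satisfies $\tilde A^Tr\in K$. Also $\tilde A^To=A^To$. Hence $(\tilde A^Tr',\tilde A^Tr'')\in\mathcal E$. By (9), outside an event of probability $e^{-c\theta^2n}$,

$$\Big\|\tilde A-\sum_{j=0}^kq_jg_j^T\Big\|\le\|[\xi_0\cdots\xi_k]\|+\|U\|+\|Pg_0\|+\|Q\xi_0\|\le1+\frac\theta4 .$$

The vectors $r',r''$ lie in the span of $q_0,\dots,q_k$. Their coordinate vectors $b',b''\in\mathbb R^{k+1}$ are thus orthonormal, and $Z(\Gamma b',\Gamma b'')\le1+\theta/4$ for $\Gamma=[g_0\cdots g_k]$.

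For a fixed orthonormal pair, $(\Gamma b',\Gamma b'')$ has the law of $(g,g')$. Since $Z$ is 1-Lipschitz, $\mathbb EZ\ge1+\theta-n^{-1/2}$, so $\mathbb P\{Z\le1+\theta/2\}\le e^{-n\theta^2/32}$. Moreover, $\|\Gamma\|\le C$ except with probability $e^{-cn}$. The orthonormal pairs have a $\theta/(4C)$-net of size $\exp(O(\sqrt n\log n))$. A union bound completes the proof, because $\theta^2n\ge n^{3/5}$. □

### B. PROOFS OF THE RECOVERY GUARANTEES

For (2), let $f(z)=(t_{\rm sig}\|x\|_{\rm sig}+t_{\rm cor}\|v\|_{\rm cor})/\sqrt n$. For (3), let $f(z)=t\|v\|_{\rm cor}/\sqrt n$ if $\|x\|_{\rm sig}\le\|x^*\|_{\rm sig}$, and $f(z)=\infty$ otherwise. Program (4) is symmetric. In each case the program minimizes $f$ subject to $\|y-Az\|\le\delta$, the sublevel sets of $f$ are compact, and

$$\mathbb E\operatorname{dist}^2(g,\partial f(z^*))=\tau^2/n\le1. \tag{10}$$

Fix $\rho>0$, to be chosen at the end, and put $\varphi(h)=[f(z^*+\rho h)-f(z^*)]/\rho$. No constant below depends on $\rho$.

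The function $\varphi$ dominates the support function of $\partial f(z^*)$. Apply Lemma 1(b) to that support function. With probability at least $1-e^{-(\mu_n-\tau-\sqrt n\epsilon)^2/2}$,

$$\varphi(h)+\|Ah\|\ge\epsilon\|h\|\quad\text{for all }h. \tag{11}$$

For a solution $\hat z$, the vector $h=(\hat z-z^*)/\rho$ satisfies $\varphi(h)\le0$ and $\|Ah\|\le2\delta/\rho$. Thus (11) gives the bound $2\delta/\epsilon$. This proves (6) for $\delta=0$ and, after enlarging $C$, for bounded $n$. From now on $\delta>0$ and $n\ge n_0(L,\kappa)$.

For $s,\alpha>0$, define the finite convex function

$$W(s,\alpha)=\mathbb E\sup_h\Big[\langle g,h\rangle-s\varphi(h)-\frac\alpha2(\|h\|^2-1)\Big].$$

By (10), $W(1,1)\le1$. Set

$$\bar\epsilon=\epsilon+n^{-1/5},\qquad\theta=\max\Big\{\bar\epsilon,\ 1-\min_{[1/2,2]^2}W\Big\},\qquad\ell=\frac{\epsilon\theta}{4\bar\epsilon}.$$

**Lemma 3**: Outside an event of probability $e^{-c\theta^2n}$, (11) implies

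$$\varphi(h)+2\|Ah\|\ge\ell(\|h\|-1)_+\quad\text{for all }h. \tag{12}$$

Under (12), every $b$ with $\|b\|\le\ell$ admits a vector $r(b)$ such that

$$\|r(b)\|\le2,\qquad\varphi^*(A^Tr(b)+b)\le\|b\|. \tag{13}$$

**Proof**: If $\theta=\bar\epsilon$, then (12) is immediate. Otherwise, choose $(s,\alpha)\in[1/2,2]^2$ with $W(s,\alpha)=1-\theta$. Lemma 1(b) gives $s\varphi(h)+\|Ah\|\ge\theta/2$ on the unit sphere, with the stated probability. By convexity, $\varphi(h)+2\|Ah\|\ge\theta\|h\|/4$ whenever $\|h\|\ge1$. Inequality (11) covers $\|h\|\le1$.

Finally, (12) shows that $\varphi(h)-\langle b,h\rangle+2\|Ah\|\ge-\|b\|$ for all $h$. Fenchel duality gives (13). □

In the next two lemmata, $\theta\le c_0$ for a small constant $c_0=c_0(L,\kappa)$. For $h=\operatorname{prox}_\varphi(g)$, write

$$\nu^2=\mathbb E\|h\|^2,\qquad N=\mathbb E\langle g,h\rangle,\qquad\bar\varphi=\mathbb E\varphi(h).$$

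**Lemma 4**: We have $|\bar\varphi|+|\nu-1|+|N-1|\le C\sqrt\theta$ and $N-\bar\varphi\ge\nu-\theta$.

**Proof**: The proximal map is 1-Lipschitz and vanishes on $\partial f(z^*)$. Hence $\nu\le1$ by (10), and $\mathbb E\|g-h\|^2\le C$. Since $g-h\in\partial\varphi(h)$, replacing $h$ by any other vector increases the bracket defining $W(s,\alpha)$ by at most

$$\|(1-s)(g-h)+(1-\alpha)h\|^2/(2\alpha).$$

Consequently, on $[1/2,2]^2$,

$$1-\theta\le W(s,\alpha)\le1-(s-1)\bar\varphi-\tfrac12(\alpha-1)(\nu^2-1)+C(s-1)^2+C(\alpha-1)^2 .$$

Taking $(s,\alpha)=(1\pm\sqrt\theta,1)$ and $(1,1\pm\sqrt\theta)$ bounds $|\bar\varphi|$ and $|\nu-1|$. The remaining claims follow from $N-\bar\varphi=W(1,1)+(\nu^2-1)/2$ and $1-\theta\le W(1,1)\le1$. □

Define

$$H(w)=\max_{\|h\|\le1}[\langle w,h\rangle-\varphi(h)],\qquad\mathcal R=\{r:H(A^Tr)\le2\theta\}.$$

The function $H$ is convex and 1-Lipschitz, and $0\le H\le\varphi^*$. The convex set $\mathcal R$ is our set of approximate certificates.

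**Lemma 5**: There is a random vector $r_0$ such that, outside an event of probability $e^{-c\theta^2n}$, (12) implies

$$H(A^Tr_0)\le\theta,\qquad\|r-r_0\|<D:=C_3\theta^{1/\gamma}\quad\text{for all }r\in\mathcal R.$$

**Proof**: We may assume $\|A\|\le C_0:=2+\sqrt L$.

*Step 1: a computable certificate.* Run the subgradient method on $r\mapsto H(A^Tr)$ from the origin, with step size $\theta/C_0^2$ and the subgradient of $H$ of least norm. Let $r_0$ be the average of the first $k=\lceil4C_0^2/\theta^2\rceil$ iterates. By (13) with $b=0$, the function vanishes at a point of norm at most $2$. The standard estimate for this method gives

$$H(A^Tr_0)\le\frac{2C_0^2}{\theta k}+\frac\theta2\le\theta.$$

This is a $k$-step procedure with $k\le\sqrt n$, and $r_0$ lies in the span of its left queries. Put $o=r_0/\|r_0\|$. If $r_0=0$, let $o$ be a fixed unit vector, used in place of the first, zero, query.

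*Step 2: lengths.* Let $C_1=2+C_0$. For $\sigma$ in the grid $\Sigma=\{\theta,2\theta,\dots\}\cap(0,4]$, put

$$E_\sigma=\{w:H(\sigma w)\le C_1\theta\}.$$

Since $\varphi$ is convex and $\varphi(0)=0$,

$$\langle w,h\rangle\le\frac{\varphi(h)+C_1\theta(1+\|h\|)}\sigma\qquad(w\in E_\sigma,\ h\in\mathbb R^d). \tag{14}$$

Apply Lemma 2(a) to all the sets $E_\sigma$. Let $r\in\mathcal R$ with $\|r\|\le3$. Write $r=\|r\|\hat r$ with $\|\hat r\|=1$, and take $\sigma\in\Sigma$ within $\theta$ of $\|r\|$. Then $A^T\hat r\in E_\sigma$, so $\mathbb E\operatorname{dist}^2(g,E_\sigma)\le(1+\theta)^2$. By (14),

$$W(1/\sigma,1)\le\frac12+\frac{C_1\theta}\sigma+\frac12\Big(1+\theta+\frac{C_1\theta}\sigma\Big)^2\le1+\frac{C\theta}\sigma .$$

Thus the convex function $V(\sigma)=\sigma[W(1/\sigma,1)-1]$ is at most $C\theta$ at this $\sigma$. It also satisfies $V(1)\le0$, and $V\ge-2\theta$ on $[1/2,2]$.

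The supremum defining $W(s,1)$ splits over the two blocks. Let $w^*$ and $t$ be the ground truth and the parameter of the curved block, and put $a=\sqrt n/\rho$. That block contributes $\eta^2(stB_*-aw^*)/(2n)$ plus an affine function of $s$. The other block contributes a convex function. By Definition 3, $V$ is therefore $c$-strongly convex on a fixed neighborhood of $1$.

The midpoint inequality on this neighborhood shows that the interval $\{V\le C\theta\}$, which contains $1$, has length $O(\sqrt\theta)$. Hence $|\|r\|-1|\le C\sqrt\theta$. Since $\mathcal R$ is convex and contains $r(0)$, whose norm is at most $2$,

$$\big|\|r\|-1\big|\le C\sqrt\theta\quad\text{for all }r\in\mathcal R. \tag{15}$$

*Step 3: angles.* Let $\beta=C_2\theta^{1/\gamma}$, where $c_0$ is small enough that $\beta\le1/2$. For all $\sigma_+,\sigma_-\in\Sigma$, apply Lemma 2(b) to

$$\mathcal E=\{(w,w'):\ w\cos2\beta\pm w'\sin2\beta\in E_{\sigma_\pm}\}.$$

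Steps 2 and 3 use $O(\theta^{-2})$ sets in total, so the union bound has the required size.

Suppose that a point of $\mathcal R$ makes an angle of at least $4\beta$ with $r_0$. By convexity and (15), some point of $\mathcal R$ makes an angle of exactly $4\beta$. The directions of $r_0$ and of this point are $r'\cos2\beta\pm r''\sin2\beta$ for an orthonormal pair $r',r''$. Lemma 2(b) then forces $\mathbb EZ^2\le(1+\theta)^2$ for some $\sigma_\pm=1+O(\sqrt\theta)$.

We show that this deterministic inequality is impossible. Put

$$g_\pm=g\cos\beta\pm g'\sin\beta,\quad h_\pm=\operatorname{prox}_\varphi(g_\pm),\quad\bar h=\frac{h_++h_-}2,\quad\tilde h=\frac{h_+-h_-}2 .$$

Apply (14) to $h_+$ and $h_-$, average, and take the infimum over $\mathcal E$. This gives

$$\langle g,\bar h\rangle\cos2\beta+\langle g',\tilde h\rangle\sin2\beta\le Z\big(\|\bar h\|\cos2\beta+\|\tilde h\|\sin2\beta\big)+\sum_\pm\frac{\varphi(h_\pm)+C_1\theta(1+\|h_\pm\|)}{2\sigma_\pm}.$$

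Gaussian regression gives $\mathbb E\langle g,\bar h\rangle=N\cos\beta$ and $\mathbb E\langle g',\tilde h\rangle=N\sin\beta$. Write $\mathbb E\|\tilde h\|^2=\nu^2X$, so that $\mathbb E\|\bar h\|^2=\nu^2(1-X)$. Take expectations, and use Cauchy–Schwarz and $|\bar\varphi(1/\sigma_\pm-1)|\le C\theta$:

$$N\cos\beta-\bar\varphi\le\nu\big(\sqrt{1-X}\cos2\beta+\sqrt X\sin2\beta\big)+C\theta. \tag{16}$$

By Lemma 4, the left side is at least $\nu\cos\beta-\theta-C\sqrt\theta\beta^2$. The expression in parentheses is concave in $X$. At $X=\sin^2\beta$ it has value $\cos\beta$ and slope $1/(2\cos\beta)$. Hence (16) yields $\sin^2\beta-X\le C(\theta+\sqrt\theta\beta^2)$. Using Lemma 4 once more,

$$\tfrac14\mathbb E\big\langle h_+-h_-,(g_+-h_+)-(g_--h_-)\big\rangle=N\sin^2\beta-\nu^2X\le C(\theta+\sqrt\theta\beta^2). \tag{17}$$

The left side of (17) is a sum over the two blocks, and both terms are nonnegative by monotonicity of the subdifferential. By Moreau's decomposition, the curved block contributes $\zeta(tB_*-aw^*,\beta)/(4n)\ge\kappa\beta^\gamma/4$. Since $\gamma\le3$, dividing by $\theta$ gives

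$$\kappa C_2^\gamma/4\le C+CC_2^2\theta^{1/6},$$

with $C$ independent of $C_2$. This is false if we first choose $C_2$ large and then $c_0$ small. All angles are therefore less than $4\beta$. Together with (15) and $\gamma\ge2$, this proves the lemma. □

**Proof of Theorems 1 and 2**: Enlarge $C_3$ so that $C_3c_0^{1/\gamma}\ge1$, and choose $\rho=16C_3\delta\bar\epsilon^{1/\gamma}/\epsilon$. We work on the event that (11), (12) and, if $\theta\le c_0$, the conclusion of Lemma 5 hold. This event has probability at least (5) and does not depend on $e$.

Let $\hat z$ be any solution. Put $h=(\hat z-z^*)/\rho$ and $u=Ah$. Since $\theta\ge\bar\epsilon$,

$$\|u\|\le2\delta/\rho\le\ell/(2D)\le\theta/D.$$

It suffices to prove

$$\ell(\|h\|-1)\le2D\|u\|, \tag{18}$$

because then $\|h\|\le2$ and $\|\hat z-z^*\|\le2\rho$. If $\theta>c_0$, then $D\ge1$, and (18) follows from (12) and $\varphi(h)\le0$.

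Let $\theta\le c_0$ and $h\ne0$. The vector $h$ minimizes $\varphi$ on $\{h':Ah'=u\}$. The value of this problem is a closed convex function of $u$, because $\varphi$ has compact sublevel sets. Biconjugation gives

$$\varphi(h)=\sup_r\,[\langle r,u\rangle-\varphi^*(A^Tr)].$$

By Lemma 5 and convexity, $\varphi^*(A^Tr)\ge H(A^Tr)\ge\theta\|r-r_0\|/D$ whenever $\|r-r_0\|\ge D$. As $\|u\|\le\theta/D$ and $\varphi^*\ge0$, we obtain

$$\varphi(h)\le\langle r_0,u\rangle+D\|u\|.$$

Now take $b=\ell h/\|h\|$ in (13). Then $H(A^Tr(b))\le2\ell\le\theta$, so $r(b)\in\mathcal R$. The Fenchel–Young inequality and Lemma 5 give

$$\varphi(h)\ge\langle r(b),u\rangle+\ell\|h\|-\ell\ge\langle r_0,u\rangle-D\|u\|+\ell(\|h\|-1).$$

The last two displays prove (18). □

### C. PROOF OF PROPOSITION 1

In (a) and (b) the dual ball is a product. Every factor contributes a nonnegative term to $\zeta$ and a convex function of $s$ to $\eta^2$. It is therefore enough to consider the zero entries or blocks.

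For such an entry or block, let $G$ be standard Gaussian. The second derivative of $\mathbb E(\|G\|-st)_+^2$ in $s$ is $2t^2\mathbb P\{\|G\|>st\}\ge c$ on $[1/2,3/2]$. This proves condition 2 in both cases.

For a zero entry in (a), put $G_\pm=G\cos\beta\pm G'\sin\beta$. The event $\{|G\cos\beta-t|\le\beta,\ G'>4\}$ has probability at least $c\beta$. On it, $G_+\ge t+\beta$ and $G_-\le t-\beta$, so the integrand in Definition 2 is at least $\beta\min\{\beta,2t\}$. Each zero entry thus contributes at least $c\beta^3$ to $\zeta$, which proves (a).

For the other cases, let $J$ be the Jacobian of $\Pi_K$. Almost everywhere it is symmetric with spectrum in $[0,1]$. Gaussian integration by parts gives

$$\mathbb E\langle\Pi_KG_+-\Pi_KG_-,G_+-G_-\rangle=4\sin^2\beta\ \mathbb E\operatorname{tr}J.$$

The Hermite expansion and the inequality $1-\cos^j2\beta\le j(1-\cos2\beta)$ give $\mathbb E\|\Pi_KG_+-\Pi_KG_-\|^2\le4\sin^2\beta\ \mathbb E\operatorname{tr}J^2$. Hence

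$$\zeta(K,\beta)\ge4\sin^2\beta\ \mathbb E\operatorname{tr}(J-J^2). \tag{19}$$

On a zero block of size at least two, $J$ has the eigenvalue $t/\|G\|$ whenever $\|G\|>t$. This proves (b).

For (c), take $w$ diagonal and let $Y=aw+G$, with $G$ a standard Gaussian matrix. We claim that, with probability at least $1/2$, at least $cm$ singular values of $Y$ lie in $[(1+c)t,C\sqrt m]$.

Let $k$ singular values of $aw$ exceed $\Lambda\sqrt m$, where $\Lambda$ is a large constant. Partition $Y$ so that $Y_{11}$ is the corresponding $k\times k$ block, and assume $\|G\|\le3\sqrt m$. At most $k$ singular values of $Y$ exceed $(\Lambda+3)\sqrt m$, and those of $Y_{11}$ are at least $(\Lambda-3)\sqrt m$.

Block elimination writes $Y$ as $\operatorname{diag}(Y_{11},Y_{22}-Y_{21}Y_{11}^{-1}Y_{12})$, multiplied on both sides by matrices within $3/(\Lambda-3)$ of the identity. The correction to $Y_{22}$ has norm at most $9\sqrt m/(\Lambda-3)$. The block $Y_{22}$ contains a standard Gaussian square submatrix of order $m-r$. By the quarter-circle law, with high probability it has $cm$ singular values above $(1+3c)t$. For large $\Lambda$, the matrix $Y$ then has at least $k+cm$ singular values above $(1+c)t$. The claim follows.

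Condition 2 now follows from $\operatorname{dist}^2(Y,stB_*)=\sum_i(\sigma_i(Y)-st)_+^2$. For condition 1, work in singular vector coordinates and take $\sigma_i,\sigma_j>t$. Orthogonal equivariance of the projection shows that the elementary skew-symmetric matrix with indices $i,j$ is an eigenvector of $J$, with eigenvalue $2t/(\sigma_i+\sigma_j)$. The claim thus gives $\mathbb E\operatorname{tr}(J-J^2)\ge cm^2$, and (19) applies. □

### D. PROOF OF THEOREM 3

We use the following result.

**Lemma 6** (Bayati and Montanari [21, Theorems 1.5 and 1.8]): Let $B$ be $n_1\times d$ with independent $N(0,1/n_1)$ entries, and let $d/n_1\to\Delta$. Suppose that the empirical law of the entries of $z^*$ converges, with second moments, to the law of $X_0\not\equiv0$. Let $\hat X$ be the soft thresholding of $X_0+G$ at level $t>0$, where $G$ is an independent standard normal variable. Assume

$$\Delta\mathbb E(|G|-t)_+^2<1,\qquad\sigma^2:=1-\Delta\mathbb E(\hat X-X_0)^2>0,\qquad\lambda_0:=t\big(1-\Delta\mathbb P\{\hat X\ne0\}\big)>0.$$

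Let $y_0=Bz^*+e_0$ with independent $e_0\sim N(0,\sigma^2I)$, and let $z^L$ minimize $\frac12\|y_0-Bz\|^2+\lambda_0\|z\|_1$. Then, almost surely, the empirical law of $(z_i^L,z_i^*)$ converges with second moments to that of $(\hat X,X_0)$. Moreover, the approximate message passing iterates $z^k$, each step of which uses one product with $B$ and one with $B^T$, satisfy $\lim_k\lim_d\|z^k-z^L\|^2/d=0$.

**Proof of Theorem 3**: Constants now depend only on $\varrho$, and estimates on random quantities hold with probability tending to one. The minimizer $t$ in (7) satisfies

$$\varrho t=(1-\varrho)\mathbb E(|G|-t)_+,\qquad S=\varrho+(1-\varrho)\mathbb P\{|G|>t\}<1 .$$

The second identity follows from the first by integration by parts. By homogeneity, we may replace the nonzero entries of $z^*$ by any fixed $b\ge1$.

*Step 1: a certified face.* Let $n_1=\lfloor dS/(1-\epsilon^2)\rfloor$, so that $n_1/n\to(1-\epsilon)/(1+\epsilon)$. Let $B$ consist of the first $n_1$ rows of $A$, multiplied by $\sqrt{n/n_1}$. Then $\Delta=(1-\epsilon^2)/S\ge1+c$, and $\mathbb E(|G|-t)_+^2\le S$.

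As $b\to\infty$, both $\mathbb E(\hat X-X_0)^2$ and $\mathbb P\{\hat X\ne0\}$ tend to $S$, while $\mathbb E|\hat X|-\mathbb EX_0\to0$. Fix $b$ so that $\sigma^2$ and $\lambda_0/t$ lie in $(0,2\epsilon^2]$ and $|\mathbb E|\hat X|-\mathbb EX_0|\le\epsilon$. Lemma 6 applies.

Let $r$ be $\sqrt{n/n_1}\,(y_0-Bz^L)/\lambda_0$, padded with zeros to length $n$. The optimality condition for $z^L$, together with the lower bound on the singular values of $B^T$, gives

$$A^Tr\in\partial\|z^L\|_1,\qquad0<\|r\|\le C\sqrt n. \tag{20}$$

It follows that $\|B(z^L-z^*)\|\le C\epsilon\sqrt n$. Lemma 6 also gives $0.9\sqrt n\le\|z^L-z^*\|\le\sqrt n$.

The entries of $z^L$ are exchangeable within the support of $z^*$ and within its complement. Each block therefore carries half of $\|z^L\|_1$, up to $o(n)$. Hence the $l_1$ norms of the two blocks of $z^L$ differ from those of $z^*$ by at most $C\epsilon n$.

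*Step 2: moving within the face.* Take an iterate $\tilde z$, of index independent of $n$, with $\|\tilde z-z^L\|\le\epsilon\sqrt n$. Put $u_0=A(\tilde z-z^*)$. Given $e_0$, both vectors are computed by a procedure with a bounded number of steps, whose left queries are supported on the first $n_1$ coordinates. The remaining rows of $A$ are independent of $\tilde z$. In the notation of (8),

$$\|Qu_0\|\le C\epsilon\sqrt n,\qquad\|u_0\|\le C\sqrt{\epsilon n}. \tag{21}$$

Put $\beta=\epsilon^{1/3}$ and $R=(\beta+2\epsilon)\sqrt n$. Let $\mathcal W$ be the set of $w$ satisfying

$$|w_i|\le|\tilde z_i|\ \text{ for all }i,\qquad\|w\|\le R,\qquad\|A_0w\|\le n^{1/4},\qquad\Big|\sum_{i\in I}\operatorname{sign}(\tilde z_i)w_i\Big|\le n^{3/4},$$

where $I$ ranges over the two blocks. This set is compact, convex and symmetric, and it is determined by the procedure.

Consider the test vector $w_i=\operatorname{sign}(g_i)\min\{\beta\sqrt n|g_i|,|\tilde z_i|\}$. Apart from its atom at zero, $\hat X$ has a density bounded by one. Therefore, for an independent standard normal $G'$,

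$$\beta^2(1-C\beta)\le\Delta\,\mathbb E\min\{\beta^2G'^2,\hat X^2\}\le\beta^2 .$$

By Lemma 6 and the law of large numbers, $\beta(1-C\beta)\sqrt n\le\|w\|\le R$. Conditionally on the procedure, the $w_i$ are independent and centered, with variances at most one. Since $A_0$ has bounded rank and norm, Chebyshev's inequality gives $w\in\mathcal W$.

Using (21) and $\epsilon=\beta^3$, we also have

$$\langle g,P^\perp w\rangle\ge\frac{\|w\|^2}{\beta\sqrt n}-o(\sqrt n)\ge(\beta-C\beta^2)\sqrt n,$$

$$\big\|\,\|P^\perp w\|\xi-u_0\big\|\le\sqrt{R^2+\|u_0\|^2}+o(\sqrt n)\le(\beta+C\beta^2)\sqrt n .$$

Consequently, for all $r'\in\mathbb B^n$,

$$\|Q^\perp r'\|\langle g,P^\perp w\rangle+\|P^\perp w\|\langle\xi,Q^\perp r'\rangle-\langle r',u_0\rangle\ge-C\beta^2\sqrt n .$$

Apply Lemma 1(a) conditionally on the procedure, and then the minimax theorem. We get $\min_{w\in\mathcal W}\|u_0-Q^\perp AP^\perp w\|\le C\beta^2\sqrt n$. Thus some $w\in\mathcal W$ satisfies $\|u_0+Aw\|\le C\beta^2\sqrt n$.

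For this $w$, define $z=(x,v)$ by $z_i=z_i^L(1+w_i/\tilde z_i)$, with $0/0=0$. Each $z_i$ is a nonnegative multiple of $z_i^L$, and $\|z-\tilde z-w\|\le2\epsilon\sqrt n$. By the last constraint in $\mathcal W$, the $l_1$ norms of $x$ and $v$ are within $C\epsilon n$ of those of $x^*$ and $v^*$. In particular, $\|x\|_1\ge c\sqrt n\|x\|$ and $\|v\|_1\ge c\sqrt n\|v\|$.

Rescaling $x$ by a positive factor, which moves it by at most $C\epsilon\sqrt n$, we arrange that

$$\|x\|_1=\|x^*\|_1,\quad A^Tr\in\partial\|z\|_1,\quad\|A(z-z^*)\|\le C\beta^2\sqrt n,\quad\|z-z^*\|\ge0.7\sqrt n .$$

*Step 3: the noise.* Put $\hat r=r/\|r\|$. By (20), $\langle\hat r,\Psi v\rangle=\|v\|_1/\|r\|\ge c\|v\|$. Define

$$\hat z=\big(x,\ v-C_4\beta^2\sqrt n\,v/\|v\|\big),\qquad u=A(\hat z-z^*).$$

Choose $C_4$ large and then $\epsilon_0$ small. Then $\hat z$ has the same signs as $z$, and

$$\langle\hat r,u\rangle\le-\beta^2\sqrt n,\qquad\|u\|\le C_5\beta^2\sqrt n,\qquad\|\hat z-z^*\|\ge\sqrt n/2 .$$

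Set $\delta=C_5^2\beta^2\sqrt n$ and $e=u+\delta\hat r$. Expanding the square shows that $\|e\|\le\delta$, and $y-A\hat z=\delta\hat r$. Every $z'$ with $\|y-Az'\|\le\delta$ satisfies

$$\|z'\|_1\ge\langle r,Az'\rangle\ge\langle r,y\rangle-\delta\|r\|=\langle r,A\hat z\rangle=\|\hat z\|_1 .$$

Hence $\hat z$ solves (2). Since $\|\hat x\|_1=\|x^*\|_1$, it also solves (3). Its error is at least $\sqrt n/2=\delta\epsilon^{-2/3}/(2C_5^2)$. Exchanging the blocks treats (4). □

## VI. CONCLUSION AND FUTURE WORK

Near the recovery threshold, programs (2)–(4) are more stable than the conic singular value bound indicates. Curvature of one norm reduces the amplification of arbitrary noise from order $\epsilon^{-1}$ to order $\epsilon^{1/\gamma-1}$. For sparse vectors, the resulting exponent $2/3$ is exact.

Our constants are not optimized, so the improvement concerns small margins in high dimension. It remains to find the sharp constants, to treat sublinear sparsity, and to decide whether the term $n^{-1/5}$ in (6) can be lowered to $n^{-1/2}$.
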